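\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\nslot}{N_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\ed}{\mathcal{E}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ds}{\delta_{\mathrm{s}}}
\newcommand{\du}{\delta_{\mathrm{u}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Optimal Access Graphs for Coded Random Access\\ over Adder and Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slotted grant-free access is studied over the binary adder, Gaussian, and fast fading channels. Encoders and decoders are arbitrary, and so are the slot patterns, provided that they are independent of messages and user activity. A converse is proved for every access graph, in terms of density evolution on its universal cover. It is met by spatially coupled protocols that send a different codeword in each slot and decode each user from nearby slots. This yields the exact capacity with $d$ slots per user and $r$ users per slot, for integers $d\ge1$ and $r\ge2$. The formula holds for every $d$ if these numbers are hard limits, and for all sufficiently large $d$ (given $r$, the channel, and the activity probability) if they are only averages. The gap to the ergodic bound decays exponentially in $d$, and its exponent is determined.
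\end{abstract}

\section{Introduction}

In coded random access, each active user sends its message in a few slots of a frame and the receiver untangles the collisions. Its main forms, irregular repetition slotted ALOHA (IRSA) \cite{liva} and coded slotted ALOHA (CSA) \cite{csa}, are usually analyzed on packet-level models such as multi-packet reception \cite{mpr}. Paolini, Valentini, Tralli, and Chiani \cite{source} moved IRSA to the binary adder channel (BAC). They proved an achievable sum rate for BCH-based codebooks and proposed a converse for all access protocols. The two bounds do not meet. Their open problems include converses that see more than the mean number of replicas, and extensions to CSA, noise, and fading. Later work analyzed particular schemes with random codebooks on the BAC \cite{ngo} and on the Gaussian channel \cite{tralli}.

The underlying question is how much the best protocol can carry when each user may transmit only a given number of times. There are two obstacles. First, a physical slot does not supply a fixed number of equations, and for this reason the converse of \cite{source} does not hold for all decoders (Example~\ref{ex:counter}). Second, the access graph is arbitrary. Exact analyses of sparse graphs concern random ensembles \cite{montanari,maxwell,llm,as}, while the standard bounds for all graphs add up the contributions of individual checks or slots \cite{gallager,su,source} and leave a gap.

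This paper addresses the question for the BAC, the Gaussian channel, and the fast fading channel with gains known to the receiver. Slot patterns may be random or assigned in advance, but may not depend on messages or activity. We prove a converse for every access graph (Theorem~\ref{th:conv}) and a matching achievability result (Theorem~\ref{th:ach}), which uses independently drawn codewords in place of identical replicas. It follows that optimum decoding offers no better tradeoff among rate, load, and number of transmissions than local decoding does (Corollary~\ref{cor:local}). We then determine the capacity with $d$ slots per user and $r$ users per slot, for integer $d$ and $r$ (Theorem~\ref{th:cap}). Under hard limits this holds for every $d$. For large $d$ it holds under average limits, so that neither irregular degrees nor short cycles can help.

The main tool is an inequality between a graph with random user activity and its covers. It combines Ruozzi's comparison for supermodular models \cite{ruozzi} with a classical rearrangement argument \cite{tchen}; we have not found it stated before. Csikv\'ari used covers in a similar spirit to count matchings \cite{csikvari}. Our message recursion is related to those used for load balancing \cite{llm,as}. Achievability adapts threshold saturation \cite{kru,yedla}, which was applied to collision models in \cite{scra,walzer}.

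\section{Slotted Access over Additive Channels}

\subsection{Access Protocols}

A frame has $\nslot$ slots of $n$ channel uses and is shared by $K$ users. User $i$ is active ($\chi_i=1$) with probability $\pi\in(0,1)$, independently of the others, and $S$ is the set of active users. Active users have independent uniform messages of $nR$ bits. We call $R$ the rate. The average sum rate is $\pi KR/\nslot$ bits per channel use.

A \emph{protocol} consists of encoders, a decoder, and a simple bipartite \emph{access graph} $\gr$ with edge set $\ed$. We write $\partial i$ for the slots assigned to user $i$ and $\partial j$ for the users assigned to slot $j$. In each slot of $\partial i$, an active user $i$ sends a block that is an arbitrary function of its message. Users are otherwise silent. The graph and the encoders are known to the receiver. They may be random, with any joint law independent of activities and messages. This includes IRSA and CSA with message-independent slot choices. The per-user error probability $P_e$ is the expected number of active users whose message is not output correctly, divided by $\pi K$.

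For real $d,r>0$, a rate $R$ is \emph{$(d,r)$-achievable} if there is a sequence of protocols, with any slot lengths, whose rates tend to $R$ and for which $K\to\infty$, $P_e\to0$, and
\[
\nslot/K\to d/r,\qquad \limsup\,\E|\ed|/K\le d .
\]
On average there are then at most $d$ slots per user and $r$ users per slot. The sum rate tends to $\pi rR/d$.

\subsection{Channel Model}

The channel is memoryless. Its output is the sum of the inputs, possibly with independent noise and with i.i.d.\ gains known to the receiver. We describe it by a function $h$ with three properties.

\emph{Assumption~1}: If users send independent admissible blocks, a slot carries at most $nh(l)$ bits of mutual information about the blocks of any $l$ users, given those of the others.

\emph{Assumption~2}: One i.i.d.\ input law attains this bound for all $l$. Under a power constraint, this holds in the limit of vanishing power back-off.

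\emph{Assumption~3}: The function $h$ is nondecreasing and concave, with $h(0)=0$ and $h(2)<2h(1)$.

For the BAC, $h(l)$ is the entropy of $\Bin(l,1/2)$ \cite{so}. For the Gaussian channel with unit noise and power at most $P$ in each block, $h(l)=\frac12\log_2(1+lP)$. For the complex Gaussian channel with fast Rayleigh gains $G_k$, $h(l)=\E\log_2(1+P\sum_{k\le l}|G_k|^2)$. We write $\Delta(l)=h(l+1)-h(l)$.

\begin{example}\label{ex:counter}
On the BAC, let four users repeat their binary words in three slots, so that each symbol position gives
\[
X_1+X_2+X_4,\quad X_1+X_3+X_4,\quad X_2+X_3+X_4 .
\]
This is a classical weighing design \cite{cm}. The parity of the total reveals $X_4$, and the other symbols follow. Disjoint copies of the design are therefore decoded without error at a load of $4\pi/3$ users per slot. With the single-error-correcting BCH codebooks of \cite{source} and $\pi>3/4$, this exceeds the limit of one user per slot implied by \cite[Th.~2]{source}. That bound thus applies to the linear decoders considered in its proof, and not to all decoders.
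\end{example}

In place of an equation count we use the \emph{deficiency}
\begin{equation}\label{eq:def}
D_R(\gr)=\E\max_{U\subseteq S}\Big\{R|U|-\sum_jh(|U\cap\partial j|)\Big\},
\end{equation}
where the expectation is over $S$. It is nondecreasing in $R$, and adding an edge cannot increase it.

\begin{lemma}\label{le:fano}
Every protocol of rate $R$ satisfies $\E D_R(\gr)\le\pi K(RP_e+H_{\mathrm b}(P_e)/n)$, where $H_{\mathrm b}$ is the binary entropy function.
\end{lemma}
\begin{IEEEproof}
Condition on the graph, the encoders, and $S$, and let $U$ attain the maximum in \eqref{eq:def}. The messages of $U$ have entropy $nR|U|$. Given the other messages, the frame carries at most $n\sum_jh(|U\cap\partial j|)$ bits about them, by memorylessness and Assumption~1. The difference is therefore at most the sum, over all active users, of the entropy of the message given the frame. Apply Fano's inequality to each user and average, using concavity of $H_{\mathrm b}$.
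\end{IEEEproof}

\section{Access Graphs and Their Covers}

We now relate the deficiency of an arbitrary graph to a recursion on a tree. For a vector $v$ and an index set $U$, let $v(U)=\sum_{i\in U}v_i$. The following fact is standard \cite{topkis}.

\begin{lemma}\label{le:super}
If the set function $\varphi$ is supermodular, then $\Phi(v)=\max_U\{\varphi(U)+v(U)\}$ is supermodular in $v$. For fixed $v$, the maximizers are closed under intersection.
\end{lemma}
\begin{IEEEproof}
Let $U$ and $U'$ be maximizers for $v$ and $v'$. Add $\varphi(U)+\varphi(U')\le\varphi(U\cup U')+\varphi(U\cap U')$ to
\[
v(U)+v'(U')\le(v\vee v')(U\cup U')+(v\wedge v')(U\cap U').
\]
This proves the first claim, and $v=v'$ gives the second.
\end{IEEEproof}

\subsubsection{Density evolution}
Each edge $(i,j)$ carries a residual rate $u_{ij}$ from the user and a supplied rate $\xi_{ij}$ from the slot:
\begin{align}
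u_{ij}&=\chi_i\Big(R-\sum_{j'\in\partial i\setminus j}\xi_{ij'}\Big)^+,\label{eq:u}\\
\xi_{ij}&=\max_V\{u(V)-h(|V|)\}\nonumber\\
&\quad-\max_V\{u(V)-h(|V|+1)\}.\label{eq:xi}
\end{align}
Here $V\subseteq\partial j\setminus i$ and $u(V)=\sum_{k\in V}u_{kj}$. Note that $0\le\xi_{ij}\le h(1)$. For $h(l)=\min\{l,T\}$ and $R=1$, these rules with binary messages are interference cancellation with $T$-packet reception.

The slot value $H_j=\max_{V\subseteq\partial j}\{u(V)-h(|V|)\}$ equals $(u_{ij}-\xi_{ij})^+$ plus a term free of $u_{ij}$. By Lemma~\ref{le:super}, $\xi_{ij}$ is therefore nonincreasing in every $u_{kj}$.

Describe the message laws on an edge $e$ by $x_e(\tau)=\Pr(\xi_e\le\tau)$ and $y_e(\tau)=\Pr(u_e>\tau)$, for $\tau\ge0$. With independent inputs, \eqref{eq:u} and \eqref{eq:xi} define order-preserving maps $y=f(x)$ and $x=g(y)$. Again with independent messages, put
\begin{align*}
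F(x)&=\pi\sum_i\E\Big(R-\sum_{j\in\partial i}\xi_{ij}\Big)^+,\quad H(y)=\sum_j\E H_j,\\
\langle x,y\rangle&=\sum_e\int_0^Rx_ey_e\,d\tau=\sum_e\E(u_e-\xi_e)^+ .
\end{align*}
All these objects are continuous under weak convergence. In the law on one edge, $F$ and $H$ are affine, with gradients given by $f$ and $g$. Changing one edge at a time shows that, for $x\le x'$ and $y\le y'$,
\begin{equation}\label{eq:grad}
\begin{split}
F(x')-F(x)&\ge\langle x'-x,f(x)\rangle,\\
H(y')-H(y)&\ge\langle g(y),y'-y\rangle .
\end{split}
\end{equation}

A \emph{fixed point} satisfies $y=f(x)$ and $x=g(y)$. Its Bethe value is $B=F(x)+H(y)-\langle x,y\rangle$. We call it \emph{blocking} if $F>0$ and $B\ge0$. On a $(d,r)$-regular graph, it is \emph{uniform} if the laws are the same on all edges. Uniform fixed points, and their values $F/K$ and $B/K$, depend on the graph only through $d$ and $r$.

\subsubsection{Covering inequality}
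An $M$-lift of $\gr$ has $M$ copies of each node, with a perfect matching between the copies of any two adjacent nodes.

\begin{lemma}\label{le:cover}
Give each slot $j$ a submodular function $h_j$ and each user an independent integrable field $v_i$. Let
\[
\Phi(\gr)=\max_U\Big\{v(U)-\sum_jh_j(U\cap\partial j)\Big\}.
\]
In an $M$-lift $\tilde\gr$, let each slot copy inherit its function and each user copy receive an independent copy of its field. Then $\E\Phi(\tilde\gr)\le M\,\E\Phi(\gr)$. In particular, $D_R(\tilde\gr)\le MD_R(\gr)$.
\end{lemma}
\begin{IEEEproof}
A supermodular function $\psi$ satisfies $\psi(a,b)+\psi(b,a)\le\psi(a,a)+\psi(b,b)$. Replacing two i.i.d.\ arguments by one common variable thus cannot decrease its mean, and the resulting function is still supermodular. By Lemma~\ref{le:super}, we may repeat this until all copies of each user $i$ have the same field $v_i$.

Fix these fields and a set $\tilde U$ in the lift. Let $U_m$ consist of the users with at least $m$ copies in $\tilde U$. Then $v(\tilde U)=\sum_{m=1}^Mv(U_m)$. The copies of slot $j$ meet $\tilde U$ in sets that project to $V_1,\dots,V_M\subseteq\partial j$. Replace two incomparable sets by their union and intersection, as long as possible. This preserves the multiplicity of each user and does not increase $\sum_mh_j(V_m)$. It terminates, since $\sum_m|V_m|^2$ increases, and the result is the chain $U_m\cap\partial j$. So the value of $\tilde U$ is at most the total value of $U_1,\dots,U_M$, hence at most $M\Phi(\gr)$.

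For the last claim take $v_i=R\chi_i$. Including an idle user never raises the objective.
\end{IEEEproof}

\begin{remark}
The second half of the proof is the zero-temperature case of the bound $Z(\tilde\gr)\le Z(\gr)^M$ for partition functions of binary models with log-supermodular factors \cite{ruozzi}. By the FKG inequality, $\ln Z$ is supermodular in the external fields. The first half therefore also gives $\E\ln Z(\tilde\gr)\le M\,\E\ln Z(\gr)$ for such models with independent integrable fields, including the ferromagnetic random-field Ising model.
\end{remark}

\subsubsection{Passage to the tree}
Let $\tree$ be the universal cover of $\gr$, that is, the tree of non-backtracking walks from a root in each component. Give its users independent activities. A random object on $\tree$ is \emph{invariant} if its joint law with the activities is preserved by all automorphisms that respect the projection to $\gr$. Local expectations then depend only on the projected node, so we write $i$ and $j$ for any one of their copies.

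\begin{lemma}\label{le:transfer}
For every invariant random set $U$ of active users of $\tree$,
\begin{equation}\label{eq:transfer}
D_R(\gr)\ge R\sum_{i}\Pr(i\in U)-\sum_{j}\E h(|U\cap\partial j|),
\end{equation}
where the sums run over the nodes of $\gr$.
\end{lemma}
\begin{IEEEproof}
Let $p_k$ be the probability that $k\in U$ given all activities, and $p_k^\ell$ the same probability given the activities within distance $\ell$ of $k$. By martingale convergence, $p_k^\ell\to p_k$ almost surely. The Lov\'asz extension
\[
\hat h_j(p)=\int_0^1h(|\{k\in\partial j:p_k>\tau\}|)\,d\tau
\]
is continuous, and it is convex because $h(|\cdot|)$ is submodular \cite{lovasz}. Jensen's inequality gives
\[
\lim_{\ell\to\infty}\E\hat h_j(p^\ell)=\E\hat h_j(p)\le\E h(|U\cap\partial j|).
\]
Every finite graph has finite lifts of arbitrarily large girth (see, e.g., \cite{csikvari}). On an $M$-lift of girth above $2\ell+4$, compute $p^\ell$ by the same local rule. Select the users with $p_k^\ell>\tau$, for one $\tau$ uniform on $[0,1]$. They are all active, and their expected value in \eqref{eq:def} is $M[R\sum_i\Pr(i\in U)-\sum_j\E\hat h_j(p^\ell)]$. Apply Lemma~\ref{le:cover} and let $\ell\to\infty$.
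\end{IEEEproof}

\section{Results}

We first prove achievability and converse results for an arbitrary graph, and then optimize over graphs.

\begin{theorem}\label{th:ach}
Let $\gr$ have $K$ users and let $0<R<R_1$. There is a fixed point of $\gr$ at rate $R_1$, uniform if $\gr$ is regular, with $B\ge0$ and the following property. For every $\varepsilon>0$ and all large $n$, there are protocols of rate $R$ with arbitrarily many users such that
\[
P_e\le\frac{F}{\pi K(R_1-R)}+\varepsilon .
\]
They have the user degree distribution of $\gr$ and no larger maximum slot degree. Their ratio of slots to users is within a factor $1+\varepsilon$ of that of $\gr$. Each user is decoded from a number of slots bounded independently of $n$ and of the number of users.
\end{theorem}
\begin{IEEEproof}
\emph{Coupled graph.} Fix integers $w$ and $L$ and a multiple $M$ of $w$. Place $M$ copies of every user at each position $1,\dots,L$, and $M$ copies of every slot at each position $1,\dots,L+w-1$. Independently for each edge $(i,j)$ of $\gr$, split the copies of $i$ and of $j$ at each position at random into $w$ equal parts, numbered from $0$. Match part $k$ of $i$ at position $t$ at random to part $k$ of $j$ at position $t+k$. The degrees are as claimed, and the ratio of slots to users grows by the factor $(L+w-1)/L$.

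Run \eqref{eq:u} and \eqref{eq:xi} at rate $R_1$ for $\ell$ rounds, starting from $\xi=0$. As $M\to\infty$, the relevant neighborhood of a given user is a tree with probability tending to one. The message laws then follow the recursion
\[
\bar x_t=\frac1w\sum_{k=0}^{w-1}x_{t+k},\quad
y_s=\frac1w\sum_{k=0}^{w-1}f_{s-k},\quad x_s\leftarrow g(y_s),
\]
where $f_t=f(\bar x_t)$ for $1\le t\le L$ and $f_t=0$ otherwise.

\emph{Saturation.} The iterates are bounded above by those for $L=\infty$. The latter are nonincreasing in $\ell$ and nondecreasing in $s\in\mathbb Z$. Let $x_s,y_s$ now denote their limits in $\ell$. As $s\to\infty$, these increase to a fixed point $(x,y)$ of $\gr$. Interchanging sums and using \eqref{eq:grad} gives
\[
\sum_s\langle x_{s+1}-x_s,y_s\rangle
=\sum_{t\ge1}\langle\bar x_{t+1}-\bar x_t,f(\bar x_t)\rangle\le F(x).
\]
Also by \eqref{eq:grad}, $\sum_s\langle x_s,y_{s+1}-y_s\rangle\le H(y)$. Since $0\le y_{s+1}-y_s\le1/w$,
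\[
\sum_s\langle x_{s+1}-x_s,y_{s+1}-y_s\rangle\le|\ed|R_1/w .
\]
The three left-hand sides add up to $\langle x,y\rangle$, because $y_s=0$ for $s\le0$. Hence $B\ge-|\ed|R_1/w$.

The messages are bounded, so these fixed points converge weakly along a subsequence of $w\to\infty$. The limit is a fixed point with $B\ge0$, and it is the one in the statement. If $\gr$ is regular, every iterate has the same law on all edges, so the limit is uniform. Choosing $w$, then $L$, then $\ell$ large, we make $F(\bar x_t)$ after $\ell$ rounds exceed $F$ by an arbitrarily small amount at most, for all $t\le L$.

\emph{Coding.} Draw an independent codebook for every edge, with the input law of Assumption~2. Reserve $\lfloor\sqrt n\rfloor$ channel uses of each slot to each assigned user, as an activity pilot. The overhead and the detection error vanish as $n\to\infty$. Under a power constraint, use a small back-off and replace violating blocks by silence, an event of vanishing probability.

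To decode an active user $i$, read the set $J$ of slots within distance $2\ell-1$. For sets $U$ of active users in these slots, let
\[
\varphi(U)=R_1|U|-\sum_{j\in J}h(|U\cap\partial j|).
\]
If the neighborhood is a tree, dynamic programming gives
\[
\max_{U\ni i}\varphi(U)-\max_{U\not\ni i}\varphi(U)
=R_1-\sum_{j\in\partial i}\xi_{ij}=:\gamma_i,
\]
with the messages of round $\ell$. Let $U_0$ attain the second maximum, and put $l_j=|U_0\cap\partial j|$. Treat the users in $U_0$ as noise and decode the others jointly, as in \cite{bet}.

Precisely, a tuple of messages passes if the following holds for each $j\in J$ and each set $V$ of active users in $\partial j\setminus U_0$. The information density of their blocks, given the other blocks of the tuple, is at least $n[h(|V|+l_j)-h(l_j)-\eta]$, for a small $\eta>0$. By the chain rule and the law of large numbers, the true tuple passes with probability tending to one.

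Now consider the tuples that are wrong exactly on a set $V\ni i$. There are at most $2^{nR|V|}$ of them. Their wrong blocks are independent across slots and independent of the output. By the usual change of measure, the probability that one of them passes is at most $2^{n\theta}$, where
\begin{align*}
\theta&=\varphi(U_0\cup V)-\varphi(U_0)-(R_1-R)|V|+\eta|J|\\
&\le\gamma_i-(R_1-R)+\eta|J| .
\end{align*}
There are finitely many neighborhoods and activity patterns, so one $\eta$ makes this negative whenever $\gamma_i<R_1-R$. For such a user, all passing tuples contain its true message with probability tending to one. Markov's inequality bounds the expected fraction of the remaining active users at position $t$ by $F(\bar x_t)/(\pi K(R_1-R))$, which proves the claim.
\end{IEEEproof}

\begin{remark}
The decoder examines $2^{O(n)}$ tuples per user, with a constant that depends on $\gr$, the rates, and $\varepsilon$. Its cost is linear in the number of users for fixed $n$, and polynomial for the logarithmic slot length of \cite{source}.
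\end{remark}

The converse requires no assumption on girth or degrees.

\begin{theorem}\label{th:conv}
For every graph $\gr$, every fixed point of $\gr$ at a rate $R_1>0$, and every $R\ge R_1$,
\[
D_R(\gr)\ge B+(R/R_1-1)F .
\]
Hence every protocol of rate $R$ on $\gr$ satisfies
\[
RP_e+\frac{H_{\mathrm b}(P_e)}{n}\ge\frac{B+(R/R_1-1)F}{\pi K}.
\]
\end{theorem}
\begin{IEEEproof}
On a finite subtree of $\tree$, feed independent messages with the fixed-point laws into the boundary edges, and compute the other messages from \eqref{eq:u} and \eqref{eq:xi}. The fixed-point property makes these laws consistent as the subtree grows. Kolmogorov's theorem then gives invariant messages on all of $\tree$. The messages entering a node are independent, and so are the two messages on an edge.

Let $U$ consist of the active users with $\sum_j\xi_{ij}<R_1$. On every edge, $i\in U$ if and only if $u_{ij}>\xi_{ij}$. This holds exactly when $i$ lies in every maximizer defining $H_j$. By Lemma~\ref{le:super}, $U\cap\partial j$ is itself a maximizer. Therefore
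\begin{align*}
H_j&=u(U\cap\partial j)-h(|U\cap\partial j|),\\
\chi_i\Big(R_1-\sum_j\xi_{ij}\Big)^+&=\ind_{\{i\in U\}}\Big(R_1-\sum_j\xi_{ij}\Big),\\
(u_{ij}-\xi_{ij})^+&=\ind_{\{i\in U\}}(u_{ij}-\xi_{ij}).
\end{align*}
In $B$ the message terms cancel edge by edge, leaving
\begin{equation}\label{eq:bethe}
B=R_1\sum_i\Pr(i\in U)-\sum_j\E h(|U\cap\partial j|).
\end{equation}
Moreover, $F\le R_1\sum_i\Pr(i\in U)$. Lemmas~\ref{le:transfer} and~\ref{le:fano} complete the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:local}
Let $d,r>0$ be real. If $R'$ is $(d,r)$-achievable, then every rate $R<R'$ is $(d,r)$-achievable by the coupled protocols and local decoders of Theorem~\ref{th:ach}.
\end{corollary}
\begin{IEEEproof}
Take $R<R_1<R_2<R'$. Lemma~\ref{le:fano} gives $\E D_{R_2}(\gr)=o(K)$. By Markov's inequality, some realizations of the graphs have both $D_{R_2}=o(K)$ and $|\ed|\le(d+o(1))K$. Apply Theorem~\ref{th:ach} to them. Its fixed points have $B\ge0$, so Theorem~\ref{th:conv} gives $F=o(K)$.
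\end{IEEEproof}

\medskip
We now optimize over graphs. Fix the channel, $\pi$, and an integer $r\ge2$. For an integer $d\ge1$, let $R^\star(d)$ be the infimum of the rates at which the $(d,r)$-regular recursion has a blocking uniform fixed point. Define
\begin{gather*}
\bar C(k)=\E h(\Bin(k,\pi)),\qquad \rho=\bar C(r)/(\pi r),\\
\zeta=\Delta(\Bin(r-1,\pi)),\qquad I=\sup_{s\ge0}\{s\rho-\ln\E e^{s\zeta}\}.
\end{gather*}
The ergodic bound on the sum rate is $\bar C(r)$, which corresponds to the rate $d\rho$.

\begin{theorem}\label{th:cap}
The following statements hold.
\begin{enumerate}
\item[(a)] Every rate $R<R^\star(d)$ is $(d,r)$-achievable with user degrees $d$ and slot degrees at most $r$.
\item[(b)] No rate $R>R^\star(d)$ is $(d,r)$-achievable with user degrees at most $d$ and slot degrees at most $r$.
\item[(c)] There is $d_0=d_0(h,\pi,r)$ such that, for $d\ge d_0$, no rate $R>R^\star(d)$ is $(d,r)$-achievable, whatever the degrees.
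\item[(d)] We have $0<I<\infty$ and, as $d\to\infty$,
\[
\pi rR^\star(d)/d=\bar C(r)-e^{-d(I+o(1))}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a), apply Theorem~\ref{th:ach} to the complete bipartite graph with $r$ users and $d$ slots, with $R<R_1<R^\star(d)$. Its fixed point is uniform, has $B\ge0$, and is not blocking. Hence $F=0$.

For the converses we transplant the regular solution into an arbitrary graph and account for each irregular node.

\emph{Decomposition.} Let $U$ be an invariant set of active users, and let $W$ consist of the other active users. Let slot $j$ contain $l_j$ active users, $w_j$ of them in $W$. Put
\[
\iota_j=h(l_j)-h(l_j-w_j)-w_j\Delta(l_j-1),
\]
with $\iota_j=0$ if $l_j=0$. By concavity, $0\le\iota_j\le w_jh(1)$, and $\iota_j=0$ for $w_j\le1$. For an active user let $Z_i=\sum_{j\in\partial i}\Delta(l_j-1)$. At rate $R_1$, the right-hand side of \eqref{eq:transfer} equals
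\begin{equation}\label{eq:decomp}
\begin{split}
&\pi KR_1-\sum_j\bar C(|\partial j|)\\
&\quad+\sum_i\E[\ind_{\{i\in W\}}(Z_i-R_1)]+\sum_j\E\iota_j .
\end{split}
\end{equation}

Let $\phi(k)=\E(\zeta_1+\dots+\zeta_k-R_1)^+$, with independent copies of $\zeta$. On the nonnegative integers, $\phi$ is convex, $\bar C$ is concave, and both are nondecreasing. Thus
\begin{align}
\bar C(k)&\le\bar C(r)+\kappa(k-r)-c_1|k-r|,\label{eq:c1}\\
\phi(k)&\ge\phi(d)+\sigma(k-d)+c_2|k-d|.\label{eq:c2}
\end{align}
Here $\kappa,\sigma\ge0$ are the averages of the two adjacent slopes at $r$ and at $d$, and $c_1,c_2$ are half the absolute second differences there. The constant $c_1$ does not depend on $d$, and it is positive because $h(2)<2h(1)$.

Now take a blocking uniform fixed point at rate $R_1$. On the regular tree, with $U$ as in Theorem~\ref{th:conv}, put
\[
q=\Pr(i\in U),\quad\alpha=\E[\ind_{\{i\in W\}}(Z_i-R_1)],\quad\beta=\E\iota_j .
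\]
Then $q>0$ and $\alpha\le\pi\phi(d)$. By \eqref{eq:bethe} and \eqref{eq:decomp},
\begin{equation}\label{eq:b}
\pi R_1-\frac dr\bar C(r)+\alpha+\frac dr\beta\ge0 .
\end{equation}

\emph{Transplant.} In an arbitrary graph $\gr$, call a slot \emph{full} if it has exactly $r$ users. Let $d_i$ count the full slots of user $i$, and call the user \emph{regular} if $d_i=d$. Put
\[
\ds=\sum_j\big||\partial j|-r\big|,\qquad\du=\sum_i|d_i-d| .
\]
On $\tree$, pass messages only along edges of full slots. Full slots use \eqref{eq:xi}, and regular users use \eqref{eq:u} on their $d$ full slots. Any other user $i$ sends $\chi_iu'$ on each such edge, where $u'$ is a fresh sample from the fixed-point law of $u$ given activity. These rules preserve the fixed-point laws, so the construction in Theorem~\ref{th:conv} again gives invariant messages.

Let $Z_i'\le Z_i$ be the part of $Z_i$ due to full slots. Put an active regular user in $W$ if its $d$ incoming messages sum to at least $R_1$. Put any other active user in $W$ if $Z_i'>R_1$.

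The pairs $(\chi_k,u_{kj})$ entering a full slot have the same joint law as on the regular tree, and different branches are independent. So in \eqref{eq:decomp} a regular user contributes at least $\alpha$, and any other user at least $\pi\phi(d_i)$. Since $\alpha\le\pi\phi(d)$ and $\sum_id_i\ge r(\nslot-\ds)$, \eqref{eq:c2} bounds the total user contribution below by
\[
K\alpha+\pi\sigma(r\nslot-dK-r\ds)+\pi c_2\du .
\]
A full slot with only regular users has $\E\iota_j=\beta$. There are at least $\nslot-\ds-(d+1)\du$ such slots, because $d_i\le(d+1)|d_i-d|$ when $d_i\ne d$. Finally, there are at least $K-\du$ regular users, each in $U$ with probability $q$.

Combining these bounds with \eqref{eq:c1}, \eqref{eq:b}, and Lemma~\ref{le:transfer} gives, for $R>R_1$,
\begin{equation}\label{eq:main}
\begin{split}
D_R(\gr)\ge{}&(R-R_1)q(K-\du)^+ +(c_1-\pi r\sigma-\beta)\ds\\
&+(\pi c_2-(d+1)\beta)\du\\
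&-\kappa(|\ed|-dK)-O(|r\nslot-dK|).
\end{split}
\end{equation}
The implied constant does not depend on the graph.

\emph{Proof of (b).} Add edges, within the degree limits, for as long as possible. This does not increase $D_R$. At the end, every unsaturated user is adjacent to every unsaturated slot. So one side has no unsaturated node, or each side has at most $\max\{d,r\}$. As $r\nslot-dK=o(K)$, we get $\ds,\du=o(K)$. For any $R>R^\star(d)$, take a blocking uniform fixed point at a rate $R_1<R$. Then \eqref{eq:main} keeps $D_R/K$ bounded away from zero, and Lemma~\ref{le:fano} excludes all rates above $R^\star(d)$.

\emph{Proof of (d).} The protocols of (a) have $\ds,\du=o(K)$. Apply \eqref{eq:decomp} to them at any rate $R_1<R^\star(d)$, with $W$ the set of all active users having $Z_i'>R_1$. Lemmas~\ref{le:fano} and~\ref{le:transfer} give $R_1+\phi(d)\le d\rho$. Hence
\begin{equation}\label{eq:gap}
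d\rho-R^\star(d)\ge\E(\zeta_1+\dots+\zeta_d-d\rho)^+ .
\end{equation}
The Appendix shows that $\E\zeta<\rho<h(1)=\max\zeta$. So $0<I<\infty$, and by Cram\'er's theorem the right-hand side of \eqref{eq:gap} is $e^{-d(I+o(1))}$. The Appendix also proves that, uniformly over blocking uniform fixed points with $R_1\le d\rho$,
\begin{equation}\label{eq:est}
\begin{aligned}
d\rho-R_1&\le e^{-d(I-o(1))},&\quad\beta&\le e^{-d(2I-o(1))},\\
c_2&\ge e^{-d(I+o(1))},&\sigma&=o(1).
\end{aligned}
\end{equation}
The first estimate gives the matching bound on $R^\star(d)$.

\emph{Proof of (c).} By \eqref{eq:est}, there is $d_0$ such that, for $d\ge d_0$, both $c_1-\pi r\sigma-\beta$ and $c_3=\pi c_2-(d+1)\beta$ are positive at all those fixed points. Let $R>R^\star(d)$. By \eqref{eq:gap}, one of them has $R_1<R$. The first three terms of \eqref{eq:main} then sum to at least $K\min\{(R-R_1)q,c_3\}$. The mean of the last two is at least $-o(K)$. Lemma~\ref{le:fano} again excludes all rates above $R^\star(d)$.
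\end{IEEEproof}

\begin{example}
For $r=2$, the variable $\zeta$ takes two values, and the exponent is the same on every channel:
\[
I=\Big(1-\frac\pi2\Big)\ln\frac{1-\pi/2}{1-\pi}-\frac\pi2\ln2 .
\]
On the BAC with $\pi=0.9$, the sum capacity over all protocols is $1.395-e^{-d(I+o(1))}$ bits per channel use, with $I\approx0.626$. The achievable sum rates in \cite{source} are below one.
\end{example}

\section{Conclusion}

An access graph never has a smaller deficiency per user than its covers. This turns density evolution into a converse for every protocol with message-independent slot patterns, and spatial coupling attains that converse. Three questions are left open. We do not know whether Theorem~\ref{th:cap}(c) holds for small $d$, and we have not computed $d_0$. The converses apply to identical replicas, but the achievability proof re-encodes the message in each slot, so the cost of plain repetition is not determined. Finally, slot patterns that depend on the message, as in the encoder of \cite{source}, carry information of their own and lie outside our model.

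\section*{Appendix}

We prove \eqref{eq:est}. Write $h_1=h(1)$ and
\[
\mu(t)=\E h(\Bin(r,\pi t))/(\pi r),\qquad0\le t\le1 .
\]
The derivative $\mu'(t)=\E\Delta(\Bin(r-1,\pi t))$ decreases strictly from $h_1$ to $\E\zeta$, and $\mu(1)=\rho$. Thus $\E\zeta<\rho<h_1$, and $\mu(t)>\rho t$ on $(0,1)$.

Take a blocking uniform fixed point with $R_1\le d\rho$. All estimates below are uniform in this choice. Let $\Sigma$ be a sum of $d-1$ independent slot messages, and put
\[
a=\Pr(\Sigma<R_1),\qquad a'=\Pr(\Sigma<R_1-h_1).
\]
Then $\Pr(u>0)=\pi a$ and $\Pr(u>h_1)=\pi a'$. Membership in $U$ implies $u>0$ and is implied by $u>h_1$. Since the fixed point is blocking, $a>0$, and \eqref{eq:bethe} gives
\begin{equation}\label{eq:aa}
d\mu(a')\le R_1a .
\end{equation}

\emph{Step 1: $a$ is bounded away from zero.} A slot message equals $h_1$ when all its inputs vanish, so $\Pr(\xi<h_1)\le ra$. Let $c=(1-\rho/h_1)/2$. For large $d$, the event $\Sigma<R_1$ requires at least $cd$ terms below $h_1$. If $ra\le1$, this gives $a\le2^d(ra)^{cd}$. For large $d$, this inequality fails whenever $0<a<a_0$, where $a_0>0$ depends only on $r$ and $c$. Hence $a\ge a_0$.

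\emph{Step 2: $a'\to1$.} Since $a\ge a_0$, Chebyshev's inequality gives $\E\xi\le\rho+o(1)$. Also $\Pr(\xi=h_1)\ge(1-\pi)^{r-1}$, so the variance of $\xi$ is bounded away from zero. The Berry--Esseen theorem gives $a-a'=O(d^{-1/2})$. By \eqref{eq:aa}, $\mu(a')\le\rho a'+o(1)$. As $a'\ge a_0-o(1)$, this forces $a'\to1$. Using \eqref{eq:aa} again,
\begin{equation}\label{eq:R1}
0\le d\rho-R_1\le dh_1(1-a')=o(d).
\end{equation}

\emph{Step 3: exponential bounds.} The first maximizer in \eqref{eq:xi} contains every user with $u>h_1$. Using it in the second maximum shows that $\xi$ is stochastically at most $\Delta(\Bin(r-1,\pi a'))$, whose law tends to that of $\zeta$. By Chernoff's bound and \eqref{eq:R1},
\[
1-a'=\Pr(\Sigma\ge R_1-h_1)\le e^{-d(I-o(1))}.
\]
With \eqref{eq:R1}, this proves the estimate of $d\rho-R_1$. Next, $\iota_j>0$ requires two active users with $u\le h_1$. The inputs of a slot are independent, so $\beta\le rh_1\binom r2(1-a')^2$, as required.

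\emph{Step 4: slope and curvature of $\phi$.} We have
\[
\sigma\le\phi(d+1)-\phi(d)\le h_1\Pr(\zeta_1+\dots+\zeta_d>R_1-h_1),
\]
which tends to zero because $\E\zeta<\rho$. Let $T=\zeta_1+\dots+\zeta_{d-1}$ and $\psi(s)=(T+s-R_1)^+$. With two further independent copies $\zeta,\zeta'$,
\[
2c_2=\E[\psi(\zeta+\zeta')-\psi(\zeta)-\psi(\zeta')+\psi(0)].
\]
The bracket is nonnegative. It is at least $h_1/2$ when $\zeta=\zeta'=h_1$ and $|T+h_1-R_1|\le h_1/2$. The first of these events has probability at least $(1-\pi)^{2r-2}$.

For the second, consider the exponential tilt of the law of $\zeta$ with mean $\rho$. It has the same finite support and relative entropy $I$. Choose $d-1$ values whose empirical law tends to this tilt. Their sum is $R_1+o(d)$. Switching one entry between the smallest and the largest value of $\zeta$ moves the sum by a fixed amount in $(0,h_1]$. After $o(d)$ switches, the sum lies in the required window. The resulting type class has probability $e^{-d(I+o(1))}$, which proves the estimate of $c_2$.

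\end{document}
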